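# A fixed-parameter $(e/(e-1)+\varepsilon)$-approximation algorithm for the restricted Santa Claus problem with few composite machines

Claude

*Autonomous unpublished manuscript*

## Abstract

In the restricted Santa Claus problem, every job has a size and a set of machines that accept it, and the aim is to maximise the smallest total size received by a machine. Approximation within a factor below 2 is NP-hard. Anil Kumar and Narayanaswamy group the machines into composite machines, in each of which all members but one receive a big job. They express the choice of the remaining members by a bilinear program, the Extended Assignment Program. We ask how well this choice can be made when there are few composite machines, each possibly very large.

Let $k$ be the number of machines left over by a maximum matching to jobs of size at least the target value. We give a deterministic $(e/(e-1)+\varepsilon)$-approximation algorithm whose running time is $f(k,\varepsilon)$ times a fixed polynomial. Under the Exponential Time Hypothesis, the constant $e/(e-1)\approx 1.582$ is optimal for such algorithms. When $k$ composite machines are given in the input, as in the Extended Assignment Program, the factor $f$ is $2^{O(k\log^4 k)}$ for fixed $\varepsilon$. The algorithm combines a clustering lemma that loses nothing with a rounding procedure that branches whenever it fails.

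## 1 Introduction

Max-min fair allocation asks for a division of indivisible resources in which the worst-off participant does as well as possible. In the restricted Santa Claus problem of Bansal and Sviridenko [2], we have a set $\mathcal M$ of $m$ machines and a set $\mathcal J$ of $n$ jobs. Job $j$ has a rational size $p_j>0$, and machine $i$ accepts the jobs in a set $\Gamma(i)$. The *value* of an allocation is the smallest total size of accepted jobs given to a machine. We write $\mathrm{OPT}$ for the best value and $N$ for the input length.

Bezáková and Dani [3] showed that a ratio below 2 is NP-hard. Bansal and Sviridenko introduced the Configuration LP and a clustering technique that disposes of the big jobs. Feige [4] proved that this LP has constant integrality gap, and Asadpour *et al.* [5] bounded the gap by 4. The bound has since been lowered to $53/15$ by Haxell and Szabó [9] and to $3.4$ by Boehmer and Huang [10]. In polynomial time, Annamalai *et al.* [6] obtained ratio 13. Cheng and Mao [7] and Davies *et al.* [8] obtained $4+\varepsilon$.

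Anil Kumar and Narayanaswamy [1] single out the problem that remains after clustering. They call the clusters *composite machines*, and their Extended Assignment Program (EAP) is the version of the following problem in which jobs may be split.

> **The clustered problem.**
> *Input:* An instance whose machines are partitioned into composite machines $D_1,\dots,D_k$.
> *Output:* One machine from each $D_a$, and an allocation that maximises the smallest total size received by a selected machine.

There can be about $(m/k)^k$ selections. It is therefore natural to ask what can be achieved when $k$ is small but may not appear in the exponent of the running time.

The question also makes sense before clustering. For a target $T$, call a job *big* if $p_j\ge T$. The *deficiency* at $T$ is the number of machines left uncovered by a maximum matching between machines and the big jobs they accept. Any clustering that gives a big job to all but one member of each composite machine needs at least this many composite machines.

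To our knowledge this parameter has not been studied. Jansen and Maack [11] give an approximation scheme for few machine types, but here the number of types is unbounded. By Hall's condition, EAP asks for a selection that meets $2^k-1$ coverage targets at once, and Chekuri *et al.* [12] meet any constant number of submodular targets up to a factor $1-1/e-\varepsilon$. However, their algorithm first enumerates the elements of large marginal value, which here means enumerating all selections. The closest result in spirit is the tight fixed-parameter approximation of $k$-median by Cohen-Addad *et al.* [13].

### 1.1 Our Results

An algorithm has *guarantee* $\rho$ if, given a target $T$, it either returns a solution of value at least $\rho T$ or correctly reports that no solution has value at least $T$. Throughout, $0<\varepsilon\le 1/2$ and $k\ge1$. Instances of deficiency 0 are solved by a matching.

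**Theorem 1.** *The restricted Santa Claus problem has a deterministic algorithm with guarantee $1-1/e-\varepsilon$ and running time*
$$2^{O(k^2\log k+\varepsilon^{-4}k\log^4(k/\varepsilon))}N^{O(1)},$$
*where $k$ is the deficiency at the target.*

**Theorem 2.** *With $k$ composite machines, both the clustered problem and EAP have deterministic algorithms with guarantee $1-1/e-\varepsilon$ and running time $2^{O(\varepsilon^{-4}k\log^4(k/\varepsilon))}N^{O(1)}$.*

**Theorem 3.** *Fix $\varepsilon>0$ and a computable function $f$. Under the Exponential Time Hypothesis (ETH), none of these three problems has an algorithm with guarantee $1-1/e+\varepsilon$ and running time $f(k)N^{O(1)}$. Under randomised Gap-ETH, none has such an algorithm with running time $f(k)N^{o(k)}$.*

The algorithms have two main ingredients.

1. **Clustering without loss.** The clustering of [2] may lose half of the LP weight of a cluster. We list $2^{O(k^2\log k)}N^{O(1)}$ clusterings, one of which preserves the target value. The proof uses the uncrossing argument for important separators [19] and a chain of growing cuts, an idea also used by Korhonen and Lokshtanov [20]. In matroid terms, we cover the bases of a strict gammoid by partition matroids. Reductions to a single partition matroid were studied in [21].

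2. **Rounding or branching.** We keep a polytope that contains an unknown solution and try to round its point of maximum entropy. A failure gives a short list of inequalities, one of which the unknown solution must violate. We use fair contention resolution [14] in the form given by Lee and Singla [15], multiplicative weights as in Young [16], and an entropy argument as in totally corrective boosting [17]. Abbasi *et al.* [18] use a related guess-and-refine strategy for metric clustering.

Theorem 3 adapts Feige's coverage reduction [24] to known parameterized hardness results for Label Cover.

For the clustered problem we obtain the following picture, with ratios stated up to an arbitrarily small constant. The first and last rows follow from standard arguments (Section 4.2).

| Running time | Best approximation ratio |
|---|---|
| $2^{o(k)}N^{O(1)}$ | at least 2, under ETH |
| from $2^{O(k\log^4k)}N^{O(1)}$ to $f(k)N^{O(1)}$ | $e/(e-1)$, under ETH |
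| $f(k)N^{o(k)}$ | $e/(e-1)$, under randomised Gap-ETH |
| $f(k)N^{k+O(1)}$ | 1 |

In [1], EAP is approached through a vector program. That program confines its vectors to dimension $n$, which is a rank constraint and cannot be imposed in a semidefinite program. We use the definitions of [1], but not this step.

### 1.2 Organisation of the paper

Section 2 collects definitions and cited results. Section 3.1 outlines the algorithm, and Section 3.2 forms the composite machines. Section 3.3 treats EAP, Section 3.4 handles indivisible jobs, and Section 3.5 proves Theorems 1 and 2. Section 4 contains the lower bounds, and Section 5 lists two open questions.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$.

### 2.1 Assignment LP and Extended Assignment Program

For a fixed set of machines, the best fractional allocation is found by a linear program, the Assignment LP. It can be rounded as follows.

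**Lemma 2.1** ([3]). *A fractional allocation of value $V$ can be turned in polynomial time into an allocation of value at least $V-\max_j p_j$.*

For a clustered instance and a target $T$, EAP asks for $s,u\ge0$ such that
$$\sum_{i\in D_a}s_i\sum_{j\in\Gamma(i)}p_ju_{ij}\ge T\ \text{ and }\ \sum_{i\in D_a}s_i=1\quad(a\in[k]),\qquad \sum_{i}u_{ij}\le1\quad(j\in\mathcal J).$$
By averaging, EAP is feasible exactly when some selection of one machine from each $D_a$ has a fractional allocation of value at least $T$ [1]. We work with this description.

### 2.2 Big jobs, small jobs and removable sets

Fix a target with deficiency $k$. Jobs that are not big are *small*. A set $S$ of $k$ machines is *removable* if all other machines can be matched to big jobs.

Fix a maximum matching $\mu$ of machines to big jobs, and let $R$ be the set of $k$ uncovered machines. Let $G$ be the digraph on $\mathcal M$ with an arc from $i$ to $i'\ne i$ whenever $i$ accepts $\mu(i')$. The next lemma is the duality of Ingleton and Piff [23]. Paths may have length zero.

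**Lemma 2.2.** *A set $S$ of $k$ machines is removable if and only if $G$ has $k$ vertex-disjoint paths from $R$ to $S$.*

*Proof.* Given the paths, let every machine that has a successor on a path take that successor's job.

Conversely, let $\mu'$ match $\mathcal M\setminus S$. In the symmetric difference of $\mu$ and $\mu'$, every machine of $R\setminus S$ starts an alternating path. Since $\mu$ is maximum, this path ends at a machine, which lies in $S\setminus R$. Add a path of length zero at each machine of $R\cap S$. ∎

### 2.3 Colour coding

**Lemma 2.3** ([22]). *Given a set $X$ and integers $r,k\ge1$, one can list maps $X\to[k]$ in time $(2k)^{O(r)}|X|^{O(1)}$ so that every map from at most $r$ elements of $X$ to $[k]$ extends to a listed map.*

The list consists of a perfect hash family $X\to[r]$ composed with all maps $[r]\to[k]$.

### 2.4 Label Cover

ETH states that 3-SAT requires time exponential in the number of variables. Randomised Gap-ETH states that even randomised algorithms need such time to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses.

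A Label Cover instance consists of a bipartite graph with sides $U$ and $W$, nonempty alphabets $\Sigma_u$ for $u\in U$, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma_u\to\Sigma$ for each edge $uv$. We require all vertices of $U$ to have the same positive degree, and put $k=|U|$.

A *labelling* chooses $\ell_u\in\Sigma_u$ for every $u\in U$. Draw $v\in W$ with probability proportional to its degree, and then two independent uniform neighbours $u,u'$. The *agreement* of the labelling is the probability that $\pi_{uv}(\ell_u)=\pi_{u'v}(\ell_{u'})$.

**Lemma 2.4** ([25, 26, 27]). *Fix $\nu>0$ and a computable $f$. Consider distinguishing instances that have a labelling of agreement 1 from those in which every labelling has agreement at most $\nu$. Under ETH this is impossible in time $f(k)N^{O(1)}$. Under randomised Gap-ETH it is impossible in time $f(k)N^{o(k)}$.*

*Proof.* Guruswami *et al.* [25] prove that, under ETH, binary constraint satisfaction with perfect completeness and some constant gap is not fixed-parameter tractable in the size of the constraint graph. Pass to the constraint–variable game, which is a projection game with left degree 2 and a constant gap. By Rao's theorem [26], a constant number of parallel repetitions, independent of the alphabets, reduces the value of a negative instance to at most $\nu$. Agreement is at most the value of the game, since $v$ may copy the projected label of a random neighbour.

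For the second statement we use [27, Theorem 9]. It gives the stated time bound for biregular instances of any constant right degree $d\ge2$. Positive instances are satisfiable. In negative instances, every labelling makes two distinct neighbours agree at less than a $\nu/2$ fraction of the right vertices. Agreement is then at most $\nu/2+1/d$, so we take $d\ge2/\nu$. ∎

## 3 Few composite machines allow a ratio below 2

### 3.1 Algorithm Outline

1. List clusterings $(D_1,\dots,D_k)$ in which every selection is removable (Section 3.2). Perform the remaining steps for each of them, using only the small jobs.
2. Reserve the larger of these jobs for individual composite machines by colour coding (Section 3.4).
3. Treat the other jobs as divisible and solve EAP approximately (Section 3.3).
4. Round by Lemma 2.1, and match the unselected machines to big jobs.

Rounding the Configuration LP would not suffice in Step 3. Take $k-1$ groups of $k$ unit jobs. Let each of $k$ composite machines have one member per group, accepting exactly that group. If each composite machine spreads its weight uniformly over the $(k-1)$-subsets of the groups, every job has load 1. So the LP reaches value $k-1$. Every selection uses some group twice and has fractional value at most $k/2$. The gap is therefore at least $2-2/k$.

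### 3.2 Forming the composite machines without loss

A *valid clustering* is a tuple $(D_1,\dots,D_k)$ of disjoint nonempty sets of machines such that every selection of one machine from each set is removable. Machines outside these sets always receive big jobs.

**Lemma 3.1** (Lossless Clustering Lemma). *In time $2^{O(k^2\log k)}N^{O(1)}$ one can list valid clusterings so that every removable set is a selection from one of them.*

*Proof.* For a vertex set $A$, let $\partial A$ be the set of vertices outside $A$ that have an arc into $A$. In any digraph $|\partial A|$ is submodular, since it is the coverage function $|A\cup\partial A|$ minus $|A|$.

For $Z\subseteq\mathcal M\setminus R$ put
$$\kappa(Z)=\min\{|\partial A|: Z\subseteq A\subseteq\mathcal M\setminus R\}.$$
The minimisers are closed under union. Let $A(Z)$ be the largest one, which submodular minimisation finds in polynomial time. If $Z$ meets $R$, put $\kappa(Z)=k$.

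A *chain from $i$* is a sequence $i=z_0,z_1,\dots,z_r$ whose prefixes $Z_s=\{z_0,\dots,z_s\}$ satisfy
$$\kappa(Z_s)<k\ \text{ and }\ z_{s+1}\in\partial A(Z_s)\quad(s<r),\qquad \kappa(Z_r)\ge k.$$
Since $A(Z_s)$ is the largest minimiser, $\kappa(Z_{s+1})>\kappa(Z_s)$. Hence $r\le k$. Each step offers fewer than $k$ choices, so all chains can be listed in time $k^{O(k)}N^{O(1)}$.

Apply Lemma 2.3 to $\mathcal M$ with $k$ colours and $k(k+1)$ prescribed elements. For each colouring, let $D_a$ be the set of machines from which there is a chain coloured entirely $a$. These sets are disjoint. Output $(D_1,\dots,D_k)$ if they are all nonempty.

*Every removable set occurs.* Let $\{i_1,\dots,i_k\}$ be removable, and let $P_1,\dots,P_k$ be the paths of Lemma 2.2, with $P_a$ ending at $i_a$. We build a chain from $i_a$ inside $P_a$. As long as $\kappa(Z_s)<k$, the set $A(Z_s)$ contains the last vertex of $P_a$ but not its first. So $P_a$ contains a vertex of $\partial A(Z_s)$, which we take as $z_{s+1}$.

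The resulting $k$ chains are disjoint and have at most $k(k+1)$ vertices in total. Some listed colouring gives the $a$-th chain colour $a$ for every $a$, and then $i_a\in D_a$.

*Every output is valid.* Suppose that $i_a\in D_a$ for all $a$, but $S=\{i_1,\dots,i_k\}$ is not removable. Add a vertex $\omega$ with an arc from each vertex of $S$. This does not change $\partial A$ for any $A\subseteq\mathcal M$.

Among the sets that contain $\omega$ and avoid $R$, let $B$ be the largest minimiser of $|\partial B|$. By Lemma 2.2 and Menger's theorem, some set $X$ of fewer than $k$ machines meets all paths from $R$ to $S$. The vertices that reach $\omega$ after $X$ is deleted form a candidate for $B$ whose boundary lies in $X$. Thus $|\partial B|<k$, and some colour $a$ does not occur on $\partial B$.

Let $z_0,\dots,z_r$ be a chain from $i_a$ of colour $a$. We show by induction that it lies in $B$. The vertex $z_0$ has an arc to $\omega$ and is not in $\partial B$, so $z_0\in B$.

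Suppose that $Z_s\subseteq B$ with $s<r$, and put $A=A(Z_s)$. Since $Z_s\subseteq A\cap B$, we have $|\partial(A\cap B)|\ge|\partial A|$. Submodularity gives $|\partial(A\cup B)|\le|\partial B|$, and so $A\subseteq B$ by the choice of $B$. Therefore $z_{s+1}\in B\cup\partial B$, and its colour forces $z_{s+1}\in B$.

It follows that $\kappa(Z_r)\le|\partial(B\setminus\{\omega\})|\le|\partial B|<k$, which contradicts the definition of a chain. ∎

### 3.3 Solving the Extended Assignment Program approximately

Scale the sizes so that $T=1$. A fractional solution of value 1 needs at most $k$ units of any job. We may therefore replace $p_j$ by $\min(p_j,k)$.

For vectors indexed by the jobs, put $\langle x,y\rangle=\sum_jp_jx_jy_j$. Inequalities between vectors are coordinatewise. We use three kinds of objects.

- A *bundle* is a vector $x\in[0,1]^{\mathcal J}$ with $\langle\mathbf 1,x\rangle=1$. It is a *bundle of $D_a$* if its support lies in $\Gamma(i)$ for some $i\in D_a$.
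- A *model* is a tuple $g=(g_1,\dots,g_k)$ of bundles with $\sum_ag_a\le\mathbf 1$. The models form a polytope $\mathcal P_0$.
- A *test* is a vector $h\in[0,1]^{\mathcal J}$ with $\langle\mathbf 1,h\rangle\le k$.

EAP is feasible exactly when there is a model $o$ in which each $o_a$ is a bundle of $D_a$.

Let $\delta\le1/10$ be the reciprocal of an integer, and set
$$L=\lceil\log_2(k+1)\rceil,\qquad\gamma=L/\delta,\qquad\eta=\delta/\gamma,\qquad\tau=\eta/k.$$

#### 3.3.1 Sharing the jobs among overlapping bundles

Fix a model $g$. For $0\le t\le 1$ let $E_{aj}(t)=\int_0^te^{-sg_{aj}}\,ds$, which lies in $[0,1]$. For any tuple $x=(x_1,\dots,x_k)$ of bundles, however much they overlap, define
$$y_{bj}(x)=x_{bj}\int_0^1e^{-tg_{bj}}\prod_{c\ne b}\bigl(1-x_{cj}E_{cj}(t)\bigr)\,dt,\qquad V_b(x)=\langle\mathbf 1,y_b(x)\rangle.$$
Here $y_{bj}$ is the fraction of job $j$ awarded to $D_b$.

**Lemma 3.2.** *The following hold.*

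1. *$0\le y_b(x)\le x_b$ and $\sum_by_b(x)\le\mathbf 1$.*
2. *$V_b(g)\ge1-1/e$.*
3. *For all $a,b$ there is a test $h_{ab}(x)$ such that replacing $x_a$ by any bundle $z$ decreases $V_b$ by exactly $\langle h_{ab}(x),z-x_a\rangle$. If $a\ne b$, then $h_{ab}(x)\le x_b$.*

*Proof.* We omit the index $j$.

(1) The first assertion is immediate. Summing over $b$ gives the integral of $-\frac{d}{dt}\prod_c(1-x_cE_c(t))$. Hence $\sum_by_b=1-\prod_c(1-x_cE_c(1))\le1$.

(2) We have $1-g_cE_c(t)=e^{-tg_c}$. Therefore
$$y_b(g)=g_b\int_0^1e^{-t\sum_cg_c}\,dt\ge(1-1/e)\,g_b.$$

(3) For $a\neq b$, the function $y_b$ is affine in $x_a$ with slope $-h_{ab}$, where
$$h_{ab}=x_b\int_0^1e^{-tg_b}E_a(t)\prod_{c\ne a,b}(1-x_cE_c(t))\,dt\in[0,x_b].$$
For $a=b$, put
$$h_{bb}=1-\int_0^1e^{-tg_b}\prod_{c\ne b}(1-x_cE_c(t))\,dt\in[0,1].$$
This does not depend on $x_b$, and $V_b=1-\langle h_{bb},x_b\rangle$ for every bundle $x_b$. The inequality $1-\prod_c(1-u_c)\le\sum_cu_c$, valid for $u_c\in[0,1]$, gives $h_{bb}\le g_b+\sum_{c\ne b}x_c$. Hence $\langle\mathbf 1,h_{bb}\rangle\le k$. ∎

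#### 3.3.2 Selecting the machines one at a time

We start from $x=g$ and replace each $g_a$ in turn by a bundle of $D_a$, while keeping all the $V_b$ large.

Tests are rounded to keep the numbers short. For a test $h$, let $\hat h$ denote a vector of integer multiples of $\tau/4$ with $0\le\hat h\le h\le\hat h+\frac\tau2\mathbf 1$. It is again a test, and it can be found from any approximation of $h$ with error at most $\tau/8$. For bundles $z,z'$ we have
$$|\langle h-\hat h,z-z'\rangle|\le\tau/2.\tag{1}$$

> **Procedure Select$(g)$.** Set $x=g$ and $w_1=\dots=w_k=1$. For $a=1,\dots,k$ do the following.
>
> 1. Put $h_b=h_{ab}(x)$ for $b\in[k]$, and $h_0=\sum_bw_bh_b/\sum_bw_b$.
> 2. Solve one linear program for each machine of $D_a$ to look for a bundle $z$ of $D_a$ with
> $$|\langle\hat h_b,z-g_a\rangle|\le\eta/2\quad(b\in[k]),\tag{2}$$
> $$\langle\hat h_0,z-g_a\rangle\le\tau/2.\tag{3}$$
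> If there is none, stop and report that the procedure is *stuck at $a$*.
> 3. Select the machine for which $z$ was found, and set $x_a=z$. For each $b\in[k]$, put $\Delta_{ab}=\langle h_b,z-g_a\rangle$ and multiply $w_b$ by $1+\gamma\Delta_{ab}$.

By (1) and (2), $\gamma|\Delta_{ab}|\le\gamma\eta=\delta$. So the weights stay positive, and $h_0$ is a test.

The procedure takes time polynomial in $N$, $1/\delta$ and the encoding length of $g$. Its linear programs involve only the sizes, $g$ and rounded tests, so their basic solutions have polynomial length. The real numbers $h_{bj}$ and $w_b$ are used only to compute rounded tests. For this, inverse-polynomial additive accuracy in $h_{bj}$ and relative accuracy in $w_b$ suffice. Numerical integration provides both, since each $w_b$ is a product of at most $k$ factors in $[1-\delta,1+\delta]$.

**Lemma 3.3.** *If Select$(g)$ does not get stuck, the selected machines have a fractional allocation of value at least $1-1/e-9\delta$.*

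*Proof.* By (1) and (3), $\sum_bw_b\Delta_{ab}\le\tau\sum_bw_b$ before each update of the weights. The final weights therefore sum to at most $k(1+\gamma\tau)^k\le ke^{\delta}$.

Let $x$ be the final tuple and fix $b$. By Lemma 3.2(3), the loss $\Lambda=V_b(g)-V_b(x)$ equals $\sum_a\Delta_{ab}$.

The negative part of $\Delta_{ab}$ is at most $\langle h_{ab},g_a\rangle$, where $h_{ab}$ is the test used in step $a$. This is at most $\langle g_b,g_a\rangle$ for $a<b$, at most 1 for $a=b$, and at most $\langle x_b,g_a\rangle$ for $a>b$. Since $\sum_ag_a\le\mathbf 1$, the negative parts sum to at most 3. Hence $\sum_a|\Delta_{ab}|\le\Lambda+6$.

For $|u|\le\delta$ we have $\ln(1+u)\ge u-u^2\ge u-\delta|u|$. Thus
$$\ln k+\delta\ \ge\ \ln w_b\ \ge\ \gamma\bigl(\Lambda-\delta(\Lambda+6)\bigr).$$
As $(\ln k+\delta)/\gamma\le2\delta$, we get $(1-\delta)\Lambda\le8\delta$, and so $\Lambda\le9\delta$. By Lemma 3.2(1) and (2), the vectors $y_b(x)$ form the required allocation. ∎

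#### 3.3.3 Branching when the selection gets stuck

If Select is stuck at $a$, then the bundle $o_a$ of every solution violates (2) or (3). We branch on the violated inequality. Progress is measured by the shifted negative entropy
$$\Psi(g)=\sum_{a,j}p_j\,\psi(g_{aj}),\qquad\psi(u)=(u+1/k)\ln(1+ku).$$
Here $\psi(0)=0$ and $\psi''(u)=1/(u+1/k)$. Convexity gives $0\le\psi(u)\le u\psi(1)\le2Lu$ on $[0,1]$. Every model therefore satisfies
$$0\le\Psi(g)\le2kL.\tag{4}$$
The shift by $1/k$ makes this range independent of the number of jobs.

Call $g$ a *centre* of a polytope $\mathcal P\subseteq\mathcal P_0$ if $g\in\mathcal P$ and $\Psi(g)\le\min_{\mathcal P}\Psi+\tau^2/1000$.

**Lemma 3.4.** *Let $g$ be a centre of $\mathcal P$, let $g'\in\mathcal P$, and let $\sigma\ge\tau$. If $|\langle h,g'_a-g_a\rangle|\ge\sigma/4$ for some test $h$ and some $a$, then $\Psi(g')\ge\Psi(g)+\sigma^2/400$.*

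*Proof.* The formula for $\psi''$ shows that, for $u,v\in[0,1]$,
$$\psi(u)+\psi(v)-2\psi\Bigl(\frac{u+v}2\Bigr)\ge\frac{(u-v)^2}{4(u+v+1/k)}.$$
Put $Q=\Psi(g)+\Psi(g')-2\Psi\bigl(\frac{g+g'}2\bigr)$ and $q_j=g_{aj}+g'_{aj}+1/k$. Because $h$ is a test, $\sum_jp_jh_j^2q_j\le3$. The Cauchy–Schwarz inequality gives
$$\frac{\sigma^2}{16}\le\Bigl(\sum_jp_jh_j^2q_j\Bigr)\Bigl(\sum_jp_j\frac{(g'_{aj}-g_{aj})^2}{q_j}\Bigr)\le12\,Q.$$
The midpoint of $g$ and $g'$ lies in $\mathcal P$, so its potential is at least $\Psi(g)-\tau^2/1000$. Hence
$$\Psi(g')\ge\Psi(g)+\frac{\sigma^2}{192}-\frac{\tau^2}{500}\ge\Psi(g)+\frac{\sigma^2}{400}.\qquad∎$$

> **Procedure Search$(\mathcal P)$.**
>
> 1. If $\mathcal P$ is empty, return. Otherwise compute a centre $g$ and run Select$(g)$.
> 2. If Select succeeds, solve the Assignment LP for the selected machines, output the result, and end the whole search.
> 3. If Select is stuck at $a$, write (2) and (3) as $2k+1$ inequalities $\langle\phi,z-g_a\rangle\le\sigma/2$. The $2k$ *coarse* inequalities come from (2) and have $\sigma=\eta$. The one *fine* inequality is (3) and has $\sigma=\tau$. For each inequality, let $\theta$ be the least multiple of $\tau/4$ that is at least $\langle\phi,g_a\rangle+\sigma/4$, and call Search on
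> $$\{g'\in\mathcal P:\langle\phi,g'_a\rangle\ge\theta\}.$$

A fine branch makes little progress, but each node has only one. This is why the exponent in the next lemma is nearly linear in $k$.

**Lemma 3.5.** *Search$(\mathcal P_0)$ runs in time $2^{O(\delta^{-4}k\log^4(k/\delta))}N^{O(1)}$. Any solution it outputs has value at least $1-1/e-9\delta$, and it outputs one if EAP is feasible.*

*Proof.* Consider the tree of calls with nonempty polytopes. By Lemma 3.4, the potential of the centre rises by at least $\eta^2/400$ along a coarse edge and by at least $\tau^2/400$ along a fine edge. By (4), the depth is at most $d=800kL/\tau^2$, and a path from the root has at most
$$H=800kL/\eta^2=800kL^3/\delta^4$$
coarse edges. A node is determined by its depth and by the positions and identities of the coarse edges leading to it. The number of nodes is therefore at most
$$(d+1)(2kd+1)^H=2^{O(\delta^{-4}k\log^4(k/\delta))}.$$

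Each polytope is obtained from $\mathcal P_0$ by adding at most $d+1$ inequalities. Their encoding lengths are polynomially bounded because $\phi$ and $\theta$ are rounded. To compute a centre, replace $\psi$ by its piecewise linear interpolant with step $\xi$. Since $\psi''\le k$ and $p_j\le k$, this changes $\Psi$ by at most $nk^3\xi^2$. An inverse-polynomial $\xi$ therefore suffices, and minimising the interpolant is a linear program. So each call takes time polynomial in $N$ and $1/\delta$.

The value of an output is given by Lemma 3.3. Finally, suppose that $o\in\mathcal P$ is a solution of EAP and that Select is stuck at $a$. As $o_a$ is a bundle of $D_a$, it violates one of the $2k+1$ inequalities. For that inequality,
$$\langle\phi,o_a\rangle>\langle\phi,g_a\rangle+\sigma/2\ge\theta,$$
so $o$ lies in the polytope of a child. The root contains $o$ and the tree is finite. Hence some call of Select succeeds. ∎

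### 3.4 Dealing with indivisible jobs

**Lemma 3.6.** *The clustered problem has a deterministic algorithm with guarantee $1-1/e-10\delta$ and running time $2^{O(\delta^{-4}k\log^4(k/\delta))}N^{O(1)}$.*

*Proof.* Scale so that $T=1$, and call a job *heavy* if $p_j>\delta$. Apply Lemma 2.3 to the heavy jobs with $k$ colours and $k/\delta$ prescribed elements.

For each colouring we form a new instance. For $i\in D_a$, let $\beta_i$ be the smaller of 1 and the total size of the heavy jobs of colour $a$ in $\Gamma(i)$. Delete all heavy jobs. For each $i$ with $\beta_i>0$, add $1/\delta$ jobs of size $\delta\beta_i$ that only $i$ accepts. Every job now has size at most $\delta$.

Run Search on this instance. If it outputs a solution, Lemma 2.1 turns it into an integral one of value at least $1-1/e-10\delta$. Then replace the added jobs of the selected machine of $D_a$ by all the heavy jobs of colour $a$ that it accepts. No machine loses value. No job is used twice, because only one machine of $D_a$ is selected.

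Suppose that the original instance has a solution of value at least 1. Take one in which every allocated set is inclusion-minimal. Each selected machine then has at most $1/\delta$ heavy jobs. So some listed colouring gives colour $a$ to the heavy jobs used in $D_a$, for every $a$. For this colouring the new EAP is feasible, and Search outputs a solution.

The number of colourings is $(2k)^{O(k/\delta)}N^{O(1)}$, which fits within the stated bound. ∎

### 3.5 Proving Theorems 1 and 2

*Proof of Theorem 2.* Take $\delta=1/\lceil10/\varepsilon\rceil$ in Lemmas 3.5 and 3.6. ∎

*Proof of Theorem 1.* For each clustering listed by Lemma 3.1, apply Theorem 2 to its machines and the small jobs. If a solution is returned, its selected set is removable. Matching all other machines to big jobs gives an allocation of value at least $(1-1/e-\varepsilon)T$.

It remains to show that a solution is returned when $\mathrm{OPT}\ge T$. In an optimal allocation, the machines that hold big jobs can be matched to big jobs. Augmenting paths extend this matching to a maximum one that still covers these machines. The uncovered set $S$ is removable, and its machines hold only small jobs in the optimal allocation. By Lemma 3.1, $S$ is a selection from a listed clustering. That clustered instance has a solution of value at least $T$, as required.

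The running time is the product of the bounds in Lemma 3.1 and Theorem 2. ∎

The target need not be known. Suppose that we are given an upper bound $k$ on the deficiency at $\mathrm{OPT}>0$. Try all powers of $1+\varepsilon$ between $\min_jp_j/(1+\varepsilon)$ and $\sum_jp_j$ at which the deficiency is at most $k$. The deficiency is nondecreasing in the target, so the largest power not exceeding $\mathrm{OPT}$ is tried. After rescaling $\varepsilon$, this is an $(e/(e-1)+\varepsilon)$-approximation algorithm.

## 4 The ratio cannot be improved under ETH

A clustered instance with all sizes below 1 yields a Santa Claus instance as follows. For each $a$, add $|D_a|-1$ jobs of size 1 accepted exactly by the members of $D_a$. The deficiency at target 1 is then $k$. A clustered solution of value 1 extends to an allocation of value 1. Conversely, every allocation leaves some member of each $D_a$ without a big job, and so gives a clustered solution of at least the same value. It is therefore enough to construct hard clustered instances.

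### 4.1 Proving Theorem 3

Choose a prime $q$, and then $\nu>0$, such that
$$\rho:=1-(1-1/q)^q+q^2\nu<1-1/e+\varepsilon.$$
Take a Label Cover instance as in Lemma 2.4. Let $\mathcal H$ be a family of maps $\Sigma\to[q]$ such that the values of a random member at any $q$ or fewer distinct points are independent and uniform. A family of size at most $(q|\Sigma|)^q$ is given by the polynomials of degree less than $q$ over a large enough extension of $\mathbb F_q$, followed by a fixed linear map onto $\mathbb F_q$.

Draw $v\in W$ with probability proportional to its degree. Then draw independent uniform neighbours $u_1,\dots,u_q$ of $v$ and an independent uniform $\varphi\in\mathcal H$. Each $u_s$ is uniform on $U$, because the left degrees are equal.

Create one job for each outcome $(v,u_1,\dots,u_q,\varphi)$, of size $k$ times its probability. For each $u\in U$, create a composite machine with members $(u,\ell)$ for $\ell\in\Sigma_u$. The machine $(u,\ell)$ accepts the job if, for some $s\in[q]$,
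$$u_s=u\quad\text{and}\quad\varphi(\pi_{uv}(\ell))=s.$$
These $q$ events are disjoint, and each has probability $1/(kq)$. So every machine accepts jobs of total size exactly 1. Finally, split each job into $k+1$ equal pieces, so that all sizes are below 1. The construction takes polynomial time because $q$ is a constant.

Suppose that a labelling has agreement 1, and select the machines $(u,\ell_u)$. All neighbours of a vertex $v$ project to the same label $c$. A job belonging to $v$ is therefore accepted by just one selected machine, that of $u_{\varphi(c)}$. This gives an integral solution of value 1.

Suppose instead that every labelling has agreement at most $\nu$. Any selection defines a labelling. The $q$ labels $\pi_{u_sv}(\ell_{u_s})$ fail to be distinct with probability at most $q^2\nu$. When they are distinct, the probability over $\varphi$ that some selected machine accepts the job is $1-(1-1/q)^q$. So the jobs accepted by selected machines have total size at most $\rho k$, and even a fractional solution has value at most $\rho$.

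An algorithm with guarantee $1-1/e+\varepsilon$ for any of the three problems would distinguish these cases. The parameter $k$ is unchanged, so Lemma 2.4 gives both statements. ∎

### 4.2 Shorter and longer running times

The first row of the table in Section 1.1 comes from the standard reduction from 3-dimensional matching (compare [3]). Suppose that each of the three sides has $k$ elements. Each element of the first side gives a composite machine, whose members are the triples containing it. The other elements are jobs of size $1/2$, and a triple accepts its own two jobs.

The optimum is 1 if there is a perfect matching, and at most $1/2$ otherwise. Under ETH, 3-dimensional matching has no $2^{o(k)}N^{O(1)}$ algorithm [28]. Hence, for fixed small $\varepsilon$ and indivisible jobs, the exponent in Theorem 2 is optimal up to a polylogarithmic factor under ETH. The same reduction shows that deciding EAP at an arbitrary target is NP-hard, since fractional value 1 also forces the selected triples to be disjoint.

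For the last row, try all selections, of which there are at most $m^k$. For each one, follow the proof of Lemma 3.6 with the Assignment LP in place of Search. The only loss is the additive $\delta$ from Lemma 2.1.

## 5 Conclusion

Under ETH, $e/(e-1)$ is the fixed-parameter approximation threshold both for selecting machines from $k$ composite machines and for restricted Santa Claus instances of deficiency $k$. Two questions remain. The first is whether Lemma 3.1 holds with $2^{k\,\mathrm{polylog}\,k}N^{O(1)}$ clusterings, which would make the exponent in Theorem 1 nearly linear as well. The second is whether Theorem 3 for running time $f(k)N^{O(1)}$ follows from $\mathrm{FPT}\ne\mathrm W[1]$ alone.
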